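\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\half}{\tfrac12}
\newcommand{\cond}{\,|\,}
\newcommand{\gbar}{\bar g}
\newcommand{\ghat}{\hat g}
\newcommand{\Ltil}{\tilde L}
\newcommand{\mtil}{\tilde m}
\newcommand{\Htil}{\tilde H}

\title{Unique, Redundant and Synergistic Transfer Entropy in Drift-Coupled Diffusion
Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A {\em partial information decomposition} divides the transfer entropy from several sources
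into unique, redundant and synergistic parts. The standard two-source decomposition, based
on {\em union information}, has no non-negative extension to three general sources. We
determine what becomes of it in continuous time, for a target diffusion on which the sources
act through a square-integrable drift. Nonlinearity, hidden components, feedback and shared
noise are allowed. At almost every time the union information has a rate, which is given by
a least-variance problem in the convex order. If the target's noise is one-dimensional, these
rates define a non-negative decomposition of the transfer entropy rate for any number of
sources, and each part is the mean area of an explicit planar region. In every higher noise
dimension there is a three-source Gaussian diffusion for which no non-negative decomposition
agrees with them. For two sources, in any dimension, the unique rates add up to a mean
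Zolotarev distance. Each is the supremum, over convex trading fees, of the advantage in
growth rate that one source gives an investor over the other.

Keywords: Convex Order, Diffusions, Partial Information Decomposition, Transfer Entropy,
Zolotarev Distance.

2020 MSC: 60E15 60J60 62B10 93E11 94A17
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Transfer entropy} \cite{schr1}, like the closely related {\em directed information}
\cite{mass1}, measures how much the past of a source process adds to what a target's own past
says about its future. When there are several sources it does not say which of them is
responsible. The same information may be available from more than one source, and some may be
available only from a combination \cite{jabc1}. Newton \cite{newt1} met this difficulty for
Gaussian diffusions. He split the transfer entropy from a pair of sources by the chain rule,
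applied either to their paths or to their private noises, and argued that only the second
splitting measures influence. Both splittings depend on which source is taken first.

This paper finds a splitting that does not depend on the order, for nonlinear diffusions whose
sources act through the drift. We start from an established static definition and compute its
limit over short horizons. The limit is explicit and, for a target with one-dimensional noise,
it is free of the obstruction that confines the static theory to two sources.

Let $\Theta$ be a target variable, $C$ a conditioning variable, and $B_1,\ldots,B_p$ further
variables, all taking values in Polish spaces. The {\em union information} is
\begin{equation}
U(B_1,\ldots,B_p;\Theta\cond C)=\inf_Q I_Q((B_1,\ldots,B_p);\Theta\cond C), \label{eq:union}
\end{equation}
where $Q$ ranges over the joint distributions under which every triple $(C,B_j,\Theta)$ has its
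true distribution. This quantity was introduced by Griffith and Koch \cite{grko1} and, for
$p=2$, by Bertschinger, Rauh, Olbrich, Jost and Ay \cite{broja}; see also \cite{kolc1}. For
$p=2$, the information {\em unique} to $B_1$ is $U-I(B_2;\Theta\cond C)$, the {\em redundant}
information is $I(B_1;\Theta\cond C)+I(B_2;\Theta\cond C)-U$, and the {\em synergistic}
information is $I((B_1,B_2);\Theta\cond C)-U$.

Williams and Beer \cite{wibe1} described what a decomposition for $N$ sources should look
like; we use the formulation of \cite{guwm1}. Call a subset of $[N]=\{1,\ldots,N\}$ a
{\em group}. An {\em access structure} is a family $\ca$ of groups that contains $[N]$, does not
contain $\emptyset$, and is closed under taking supersets. A {\em decomposition} assigns to each
$\ca$ an {\em atom} $\Pi(\ca)$, the amount of information available to the groups in $\ca$ and
to no others. If $R_\cup(A_1,\ldots,A_p)$ is the amount available to at least one of the groups
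$A_j$, the atoms must satisfy
\begin{equation}
R_\cup(A_1,\ldots,A_p)=\sum_{\ca:\ A_j\in\ca\text{ for some }j}\Pi(\ca). \label{eq:pid}
\end{equation}
The difficulty is to make them non-negative. Rauh et al.\ \cite{rboj1} showed that, for three
general sources, no non-negative decomposition is compatible with the two-source quantities
above. Many other definitions have been proposed; see the review \cite{ldbnm1}.

Exact results are known in two main cases. For a binary target, Blackwell's order on sources is
a lattice \cite{bera1}, and Mages and co-authors used this to construct non-negative
decompositions \cite{maro1,maar1}. For jointly Gaussian variables, Barrett \cite{barr1} treated
scalar targets, Sheelo, Golan and Pakman \cite{shgp1} found a closed form for two sources, and
Kolchinsky \cite{kolc2} reduced the union information of any number of sources to a convex
program. Decompositions for linear dynamics appear in \cite{augk1,barr1}. The future of a
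nonlinear diffusion is infinite-dimensional and non-Gaussian over every horizon, and so is
covered by neither case.

Section \ref{se:rate} shows, under hypotheses (H1) and (H2) below, that the union information
about the target's immediate future has a rate, and identifies it (Theorem \ref{th:rate}). The
main obstacle is that the constraints in (\ref{eq:union}) are exact, whereas a diffusion is only
approximately a Brownian motion with constant drift. We overcome it by a rejection scheme that
corrects an approximate coupling at a negligible cost in information.

Section \ref{se:scalar} treats targets with one-dimensional noise. The rates then satisfy
(\ref{eq:pid}) with non-negative atoms for every $N$, and we give the atoms in closed form
(Theorem \ref{th:scalar}). This is the counterpart for diffusions of the binary results just
cited. When the sources are the private noises of a network, the atoms respect Newton's notion
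of influence.

Section \ref{se:vector} treats noise of any dimension. For two sources, the unique rate is
exactly the greatest advantage that one source can give over the other in a class of investment
problems (Theorem \ref{th:two}). The decision-theoretic argument of \cite{broja} explains when
unique information vanishes; this result gives a meaning to its value. For three sources,
non-negativity can fail as soon as the noise has dimension two (Theorem \ref{th:fail}).

All of these results concern rates. We make no claim about horizons of fixed length, or about
sources that modulate the intensity of the target's noise.

We use the following notation:
\begin{itemize}
\item $X(s,t)$ is the path $(X(r),\,s\le r\le t)$, and $\cd(P\cond Q)$ is the Kullback-Leibler
  divergence;
\item $q(x)=\half\|x\|^2$ for $x\in\R^k$, and $\psi(x)=x\log x-x+1$ for $x\ge0$;
\item $\mathcal P$ is the set of distributions on $\R^k$ with mean zero and finite second moment,
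  and $w$ is the quadratic Wasserstein distance;
\item $\mu\preceq\rho$ (the {\em convex order}) means that $\int\phi\,d\mu\le\int\phi\,d\rho$
  for all convex $\phi$;
\item $\phi^*$ is the convex conjugate of $\phi$, and a prime on a vector or matrix denotes
  transposition.
\end{itemize}

\section{The Union Information Rate} \label{se:rate}

Let $(\Omega,\mathcal G,\PR)$ be a complete probability space with a filtration $\cf$ satisfying
the usual conditions. Let $(W,\cf)$ be a standard $k$-dimensional Brownian motion, let $g$ be a
progressively measurable $\R^k$-valued process, and let
\[
Y(t)=\int_0^t g(r)\,dr+W(t).
\]
The target $X_0$ is a continuous, adapted, vector-valued process. We call $k$ its {\em noise
dimension}.

\subsection{The Transfer Entropy} \label{se:te}

Fix $t\ge0$. Let $C=X_0(0,t)$ and $Y^\delta=(Y(t+r)-Y(t),\,0\le r\le\delta)$. We make the
following hypotheses:
\begin{enumerate}
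\item[(H1)] $\E\int_0^s\|g(r)\|^2dr<\infty$ for all $s$ and, for all $\delta>0$, the variables
  $(C,Y^\delta)$ and $X_0(0,t+\delta)$ generate the same $\sigma$-algebra, up to null sets;
\item[(H2)] $\E\|g(t)\|^2<\infty$, and
  $\delta^{-1}\int_t^{t+\delta}\E\|g(r)-g(t)\|^2dr\to0$ as $\delta\downarrow0$.
\end{enumerate}
The second part of (H1) holds if
\[
dX_0=\beta(X_0)\,dt+\sigma(X_0)\,(g\,dt+dW),
\]
where $\beta$ and $\sigma$ are Lipschitz and $\sigma$ has rank $k$ everywhere. Indeed, this
equation has a strong solution, and $dY=(\sigma'\sigma)^{-1}\sigma'(dX_0-\beta\,dt)$. (H1) also
holds in the Gaussian model of \cite{newt1}. By Lebesgue's differentiation theorem, the first
part of (H1) implies (H2) for almost every $t$. If $g$ is mean-square continuous then (H2) holds
for every $t$.

The {\em sources} $S_1,\ldots,S_N$ are arbitrary $\cf(t)$-measurable variables with values in
Polish spaces. They may be the pasts of other components, or of the noises that drive them, and
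they may depend on the past of $W$. For a group $A$, let $S_A=(S_i,\,i\in A)$, and let
\begin{equation}
\ghat_A=\E(g(t)\cond C,S_A),\qquad m_A=\ghat_A-\ghat_\emptyset. \label{eq:mdef}
\end{equation}
Thus $m_A$ is the correction that the group makes to the target's own estimate of its drift. Let
$\mu_A$ be the $C$-conditional distribution of $m_A$; it is a random element of $\mathcal P$.

The transfer entropy rate, defined as in \cite{newt1}, and the union information rate are
\begin{align*}
R_A&=\lim_{\delta\downarrow0}\delta^{-1}I(S_A;X_0(t,t+\delta)\cond C),\\
R_\cup(A_1,\ldots,A_p)
 &=\lim_{\delta\downarrow0}\delta^{-1}U(S_{A_1},\ldots,S_{A_p};X_0(t,t+\delta)\cond C).
\end{align*}
In particular $R_\cup(A)=R_A$. Each $S_{A_j}$ enters (\ref{eq:union}) as a variable in its own
right: if two groups overlap, their copies of a common source need not agree under $Q$. By (H1),
we may replace $X_0(t,t+\delta)$ by $Y^\delta$ in both definitions.

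Let $P^\delta_0$ be Wiener measure on $C([0,\delta];\R^k)$. For a variable $B$, let
$J_\delta(B)=\E\,\cd(P_{Y^\delta|B}\cond P_0^\delta)$. The chain rule gives
\begin{equation}
I(B_2;Y^\delta\cond B_1)=J_\delta(B_1,B_2)-J_\delta(B_1)
\quad\text{if }J_\delta(B_1)<\infty. \label{eq:chain}
\end{equation}
We use the following classical consequence of the innovations theorem and Girsanov's theorem
(\cite{dunc1,foll1}, and Chapters 7 and 16 of \cite{lish1}). If $B$ is $\cf(t)$-measurable then
\begin{equation}
J_\delta(B)=\half\int_0^\delta\E\|\E(g(t+r)\cond B,Y^r)\|^2\,dr. \label{eq:duncan}
\end{equation}

\begin{proposition} \label{pr:te}
If (H1) and (H2) hold and $B$ is $\cf(t)$-measurable, then
\begin{equation}
J_\delta(B)=\delta\,\E q(\E(g(t)\cond B))+o(\delta). \label{eq:Jexp}
\end{equation}
In particular, $R_A=\E q(m_A)$ for every group $A$.
\end{proposition}

\begin{proof}
By (\ref{eq:chain}) and (\ref{eq:duncan}), $I(g(t);Y^r\cond B)\to0$ as $r\downarrow0$. If $\xi$ is
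a function of $g(t)$ with $\|\xi\|\le K$, Pinsker's inequality gives
\[
\E\|\E(\xi\cond B,Y^r)-\E(\xi\cond B)\|^2\le2K^2I(g(t);Y^r\cond B).
\]
Truncating $g(t)$, we find that $\E(g(t)\cond B,Y^r)\to\E(g(t)\cond B)$ in $L^2$. Together with
(H2) and (\ref{eq:duncan}), this proves (\ref{eq:Jexp}). The last statement follows from
(\ref{eq:chain}) and the orthogonality of $m_A$ and $\ghat_\emptyset$.
\end{proof}

\subsection{Convex Majorants} \label{se:major}

Let $\mu_1,\ldots,\mu_p\in\mathcal P$. We say that square-integrable $\R^k$-valued variables
$(M_1,\ldots,M_p,H)$ are {\em admissible} if, for each $j$, $M_j$ has distribution $\mu_j$ and
$\E(H\cond M_j)=M_j$. Let $\cv(\mu_1,\ldots,\mu_p)$ be the infimum of $\E q(H)$ over admissible
variables.

Strassen's theorem \cite{stra1} states that $\mu\preceq\rho$ if and only if there is a pair
$(M,H)$ with these marginals and $\E(H\cond M)=M$. Several such pairs with the same $\rho$ can be
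joined by making the $M_j$ conditionally independent given $H$. So
\begin{equation}
\cv(\mu_1,\ldots,\mu_p)
 =\inf\Big\{\int q\,d\rho:\ \rho\in\mathcal P,\ \mu_j\preceq\rho\text{ for all }j\Big\}.
 \label{eq:Vdef}
\end{equation}

\begin{proposition} \label{pr:lip}
$\cv$ is finite and, for any $\mu_j,\nu_j\in\mathcal P$,
\[
\big|\cv(\mu_1,\ldots,\mu_p)^{1/2}-\cv(\nu_1,\ldots,\nu_p)^{1/2}\big|^2
 \le\half\sum_jw(\mu_j,\nu_j)^2.
\]
\end{proposition}

\begin{proof}
Independent $M_j$ and $H=\sum_jM_j$ are admissible, and so $\cv$ is finite. Let $\pi_j$ be an
optimal coupling of $\mu_j$ and $\nu_j$, and let $0<\eta<1$. We construct pairs $(M_j,N_j)$ and a
variable $G$ in one of two ways. With probability $1-\eta$, take admissible variables
$(M_1,\ldots,M_p,H)$ for the $\mu_j$, draw each $N_j$ from $\pi_j(\,\cdot\cond M_j)$ using fresh
randomness, and put $G=H/(1-\eta)$. With probability $\eta$, take independent pairs with
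distributions $\pi_j$, and put $G=\eta^{-1}\sum_j(N_j-M_j)$.

The pair $(M_j,N_j)$ has distribution $\pi_j$ in both cases, and so is independent of the choice.
Hence $\E(G\cond M_j,N_j)=M_j+(N_j-M_j)=N_j$, and
\[
\cv(\nu_1,\ldots,\nu_p)\le\frac{\cv(\mu_1,\ldots,\mu_p)}{1-\eta}
 +\frac1{2\eta}\sum_jw(\mu_j,\nu_j)^2.
\]
It remains to minimise over $\eta$, and to exchange the roles of the $\mu_j$ and $\nu_j$.
\end{proof}

\subsection{Correcting an Approximate Coupling} \label{se:correct}

In this section $C$, $\Theta$ and $B_1,\ldots,B_p$ are arbitrary, except that
$I(B_j;\Theta\cond C)<\infty$. Let $P_j^c$ be the distribution of $B_j$ given $C=c$. Let
$L_j(c,\theta,\cdot)$ be the density, with respect to $P_j^c$, of the distribution of $B_j$ given
$(C,\Theta)=(c,\theta)$.

A coupling whose marginals are slightly wrong can be corrected by rejecting some of its samples.
If rejections are rare, however, each one can be very informative about $\Theta$. We therefore
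conceal the necessary rejections among a small, fixed proportion of unnecessary ones.

\begin{proposition} \label{pr:correct}
Let $\gamma^c$ and $\tilde Q^{c,\theta}$ be probability kernels into the range space of
$(B_1,\ldots,B_p)$. Suppose that the $j$'th marginal of $\tilde Q^{c,\theta}$ has a density
$\Ltil_j$ with respect to $P_j^c$, and that $\half\le\Ltil_j\le2$. Then, for $0<\eta\le\half$,
\begin{align*}
U(B_1,\ldots,B_p;\Theta\cond C)
 &\le\E\,\cd(\tilde Q^{C,\Theta}\cond\gamma^C)+\eta\sum_jI(B_j;\Theta\cond C)\\
 &\qquad+K_\eta\sum_j\E\log\frac{L_j}{\Ltil_j}(C,\Theta,B_j),
\end{align*}
where $K_\eta<\infty$ depends only on $\eta$.
\end{proposition}

\begin{proof}
Fix $(c,\theta)$. Let $x_j=L_j/\Ltil_j$ and $\alpha_j=\min\{1,(1-\eta)x_j\}$, and let
\[
r_j=L_j-\alpha_j\Ltil_j=\max\{\eta L_j,\,L_j-\Ltil_j\},\qquad
\rho_j=\int r_j\,dP_j^c\ge\eta.
\]
Draw $(\tilde B_1,\ldots,\tilde B_p)$ from $\tilde Q^{c,\theta}$. Independently for each $j$,
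accept $\tilde B_j$ as $B_j$ with probability $\alpha_j(\tilde B_j)$; otherwise draw $B_j$ from the
density $r_j/\rho_j$. The probability of rejection is $\rho_j$, and so $B_j$ has density
$\alpha_j\Ltil_j+r_j=L_j$. This defines a distribution $Q$ that is allowed in (\ref{eq:union}).

Compare this procedure with one that draws from $\gamma^c$, accepts with probability $1-\eta$, and
otherwise draws from $P_j^c$. The second procedure does not involve $\theta$. So
$I_Q((B_1,\ldots,B_p);\Theta\cond C)$ is at most the mean divergence between the complete records
of the two procedures. By the chain rule, this divergence is
\begin{equation}
\cd(\tilde Q^{c,\theta}\cond\gamma^c)
 +\sum_j\int\Big(\Ltil_j\,d(\alpha_j\cond1-\eta)+r_j\log\frac{r_j}{\rho_j}\Big)dP_j^c,
 \label{eq:record}
\end{equation}
where $d$ is the divergence between Bernoulli distributions.

We drop the index $j$. Since $|\alpha-(1-\eta)|\le(1-\eta)\min\{|x-1|,1\}$, and
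$\psi(x)\ge\frac14\min\{|x-1|,1\}^2$,
\[
d(\alpha\cond1-\eta)\le\frac{(\alpha-1+\eta)^2}{\eta(1-\eta)}\le\frac4\eta\,\psi(x).
\]
Furthermore,
\[
\int r\log\frac r\rho\,dP^c=\int\eta\psi(r/\eta)\,dP^c-\eta\psi(\rho/\eta)
 \le\int\eta\psi(r/\eta)\,dP^c.
\]
Where $(1-\eta)x\le1$, the last integrand is $\eta\psi(L)$. Elsewhere $r=\Ltil(x-1)$, and
\[
\eta\psi(r/\eta)\le\Ltil\Big((x-1)\log\frac{2(x-1)}\eta+2\eta\Big)\le\kappa_\eta\Ltil\psi(x).
\]
A finite $\kappa_\eta$ exists because the ratio of the bracket to $\psi(x)$ is continuous on
$[(1-\eta)^{-1},\infty)$ and tends to $1$ at infinity. Finally,
\[
\E\int\psi(L)\,dP^C=I(B;\Theta\cond C)\quad\text{and}\quad
\E\int\Ltil\psi(x)\,dP^C=\E\log\frac L\Ltil(C,\Theta,B).
\]
Taking expectations in (\ref{eq:record}) gives the result, with $K_\eta=\kappa_\eta+4/\eta$.
\end{proof}

\subsection{The Rate} \label{se:limit}

\begin{theorem} \label{th:rate}
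If (H1) and (H2) hold then, for any groups $A_1,\ldots,A_p$, the union information rate exists,
and
\[
R_\cup(A_1,\ldots,A_p)=\E\,\cv(\mu_{A_1},\ldots,\mu_{A_p}).
\]
\end{theorem}

\begin{proof}
Write $B_j$, $m_j$ and $\mu_j$ for $S_{A_j}$, $m_{A_j}$ and $\mu_{A_j}$. Let
$U_\delta=U(B_1,\ldots,B_p;Y^\delta\cond C)$ and $V=\E\cv(\mu_1,\ldots,\mu_p)$. Let
\[
\Delta=Y(t+\delta)-Y(t)=\delta\gbar+\Delta W,\qquad\text{where }
\gbar=\delta^{-1}\int_t^{t+\delta}g(r)\,dr.
\]
By (H2), $\gbar\to g(t)$ in $L^2$.

{\em The lower bound.} The variational formula for the divergence, applied to the functions
$u'\Delta$, shows that
\begin{equation}
\cd(P\cond P_0^\delta)\ge\sup_u\Big(u'\!\int\Delta\,dP-\delta q(u)\Big)
 =\delta\,q\Big(\delta^{-1}\!\int\Delta\,dP\Big) \label{eq:dv}
\end{equation}
for any $P$ under which $\Delta$ is integrable. Let $Q$ be allowed in the definition of
$U_\delta$, and let
\[
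H=\delta^{-1}\E_Q(\Delta\cond C,B_1,\ldots,B_p)-\E(\gbar\cond C).
\]
Since $\E_Q(H\cond C)=0$, it follows from (\ref{eq:chain}), applied under $Q$, and (\ref{eq:dv})
that
\[
I_Q((B_1,\ldots,B_p);Y^\delta\cond C)
 \ge\delta\,\E_Qq(H)+\big(\delta\,\E q(\E(\gbar\cond C))-J_\delta(C)\big).
\]
The bracket does not depend on $Q$, and is $o(\delta)$ by (\ref{eq:Jexp}).

The triple $(C,B_j,Y^\delta)$ has its true distribution under $Q$, and so
\[
\E_Q(H\cond C,B_j)=m_j^\delta:=\E(\gbar\cond C,B_j)-\E(\gbar\cond C).
\]
Let $\mu_j^\delta$ be the $C$-conditional distribution of $m_j^\delta$. Conditionally on $C$, the
variables $(m_1^\delta,\ldots,m_p^\delta,H)$ are admissible, and so
$\E_Qq(H)\ge\E\cv(\mu_1^\delta,\ldots,\mu_p^\delta)$. Now
$\E w(\mu_j^\delta,\mu_j)^2\le\E\|m_j^\delta-m_j\|^2\to0$. Proposition \ref{pr:lip} thus shows that
$\liminf\delta^{-1}U_\delta\ge V$.

{\em The upper bound.} Let $\epsilon>0$. For each value of $C$, choose admissible variables
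$(M_1,\ldots,M_p,H)$ that come within $\epsilon$ of $\cv(\mu_1,\ldots,\mu_p)$. Admissibility is a
closed condition, and the cost is continuous, in the metric $w$. The choice of distribution can
therefore be made measurably, by the Jankov-von Neumann theorem (Proposition 7.50 in
\cite{besh1}). Using fresh randomness, draw each $B_j$ from its true conditional distribution given
$C$ and $m_j=M_j$. This gives a distribution $\gamma$ for $(C,B_1,\ldots,B_p,H)$ under which each
$(C,B_j)$ has its true distribution,
\[
\E_\gamma(H\cond C,B_j)=m_j\qquad\text{and}\qquad\E_\gamma q(H)\le V+\epsilon.
\]
For $K<\infty$, let
\[
\Htil=H1_{\{\|H\|\le K\}}-\E_\gamma(H1_{\{\|H\|\le K\}}\cond C),\qquad
\mtil_j=\E_\gamma(\Htil\cond C,B_j).
\]
These are bounded by $2K$ and have $C$-conditional mean zero. As $K\to\infty$ they converge in
$L^2$ to $H$ and $m_j$. Being a function of $(C,B_j)$, $\mtil_j$ can also be regarded as an
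$\cf(t)$-measurable variable on $\Omega$.

Let $Z=\Delta1_{\{\|\Delta\|\le\delta^{1/4}\}}$. Then
\[
\E\|\Delta-Z\|^2\le4\delta^2\E\|\gbar\|^2
 +4\E\|\Delta W\|^21_{\{2\|\Delta W\|>\delta^{1/4}\}}=O(\delta^2).
\]
Since $\|\Delta-Z\|\le\delta^{-1/4}\|\Delta-Z\|^2$, it follows that
\begin{equation}
\E\|\Delta-Z\|=o(\delta)\qquad\text{and}\qquad\E\|Z-\Delta W\|^2=O(\delta^2). \label{eq:Z}
\end{equation}

Take $\delta$ so small that $2K\delta^{1/4}\le\half$. Let $\gamma^c$ be the distribution of
$(B_1,\ldots,B_p)$ under $\gamma(\,\cdot\cond C=c)$. For a path $\theta$, let $\tilde Q^{c,\theta}$
be their distribution under the probability measure
\[
(1+\Htil'Z(\theta))\,\gamma(\,\cdot\cond C=c).
\]
Its marginal densities are $\Ltil_j=1+\mtil_j'Z$, and so Proposition \ref{pr:correct} applies with
$\Theta=Y^\delta$.

Both $\Htil'Z$ and $\mtil_j'Z$ tend to zero uniformly as $\delta\downarrow0$. Let
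$\Gamma=\E_\gamma(\Htil\Htil'\cond C)$, a bounded function of $C$. Using (\ref{eq:Z}), the
independence of $\Delta W$ and $\cf(t)$, and the expansions of $\psi(1+x)$ and $\log(1+x)$, we
obtain
\[
\E\,\cd(\tilde Q^{C,Y^\delta}\cond\gamma^C)\le\half(1+o(1))\,\E Z'\Gamma Z
 =\delta\,\E_\gamma q(\Htil)+o(\delta),
\]
and
\begin{align*}
\E\log\Ltil_j&=\E\mtil_j'Z-\half(1+o(1))\,\E(\mtil_j'Z)^2\\
 &=\delta\,\E\big(\mtil_j'g(t)-q(\mtil_j)\big)+o(\delta)
 =\delta\,\E\big(\mtil_j'm_j-q(\mtil_j)\big)+o(\delta).
\end{align*}
By Proposition \ref{pr:te}, $\E\log L_j=I(B_j;Y^\delta\cond C)=\delta\,\E q(m_j)+o(\delta)$. So
$\E\log(L_j/\Ltil_j)=\delta\,\E q(m_j-\mtil_j)+o(\delta)$, and
\[
\limsup_{\delta\downarrow0}\delta^{-1}U_\delta
 \le\E_\gamma q(\Htil)+\eta\sum_j\E q(m_j)+K_\eta\sum_j\E q(m_j-\mtil_j).
\]
We now let $K\to\infty$, then $\eta\downarrow0$, and then $\epsilon\downarrow0$.
\end{proof}

The same rates are obtained by decomposing Schreiber's discrete-time transfer entropy for finely
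sampled processes.

\begin{proposition} \label{pr:sample}
Suppose that (H1) and (H2) hold, that $X_0=Y$, that $t>0$, and that each $S_i$ is a continuous
vector-valued path on $[0,t]$. Let $\delta=2^{-n}t$, and let a superscript $n$ denote the
restriction of a path to the multiples of $\delta$. Then, as $n\to\infty$,
\[
\delta^{-1}U(S_{A_1}^n,\ldots,S_{A_p}^n;X_0(t+\delta)\cond C^n)\to R_\cup(A_1,\ldots,A_p).
\]
\end{proposition}

\begin{proof}
Given $C^n$, the target is equivalent to $\Delta$. Let $B$ be $C$ or $(C,S_A)$; then $\sigma(B^n)$
increases to $\sigma(B)$. The mean divergence of $P_{\Delta|B^n}$ from $N(0,\delta I_k)$ is at most
$J_\delta(B)$, by data processing. It is at least $\delta\,\E q(\E(\gbar\cond B^n))$, as in
(\ref{eq:dv}). By martingale convergence it therefore has the expansion (\ref{eq:Jexp}), and we can
repeat the proof of Theorem \ref{th:rate} with the following changes.

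In the lower bound, $m_j^\delta$ becomes $\E(\gbar\cond C^n,B_j^n)-\E(\gbar\cond C^n)$, which still
converges to $m_j$ in $L^2$, and $\mu_j^\delta$ becomes its $C^n$-conditional distribution. Let
$\nu_j^n$ be the $C^n$-conditional distribution of $m_j$. Then $\E w(\mu_j^\delta,\nu_j^n)^2\to0$,
and $w(\nu_j^n,\mu_j)\to0$ almost surely by martingale convergence. Proposition \ref{pr:lip} and
Fatou's lemma give the bound.

In the upper bound we keep $\gamma$ and $\Htil$, but condition on $C^n$ and replace $B_j$ by
$B_j^n$. Then $\mtil_j$ is replaced by $\E(\mtil_j\cond C^n,B_j^n)$. This is bounded by $2K$ and
converges to $\mtil_j$ in $L^2$, and so the expansions are unchanged.
\end{proof}

\section{Targets with One-Dimensional Noise} \label{se:scalar}

In this section $k=1$. The number of sources, and their dimensions, are unrestricted.

\subsection{The Decomposition} \label{se:atoms}

For $\mu\in\mathcal P$ and $x\in\R$, let
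\begin{equation}
h_\mu(x)=\half\Big(\int|y-x|\,\mu(dy)-|x|\Big)=\int(y-x)^+\mu(dy)-(-x)^+, \label{eq:hdef}
\end{equation}
and write $h_A$ for the random function $h_{\mu_A}$. Consider an observer of the target who may buy
the increment $dY$ at the price $(\ghat_\emptyset+x)\,dt$. Then $h_A(x)$ is the increase in the
observer's expected rate of profit that comes from knowing $S_A$.

\begin{theorem} \label{th:scalar}
If (H1) and (H2) hold and $k=1$ then, for any $N$:
\begin{enumerate}
\item[(i)] for any groups $A_1,\ldots,A_p$,
  \[
  R_\cup(A_1,\ldots,A_p)=\E\int_\R\max_jh_{A_j}(x)\,dx;
  \]
\item[(ii)] the equations (\ref{eq:pid}) have exactly one solution. It is non-negative, and is
  given by
  \begin{equation}
  \Pi(\ca)=\E\int_\R\Big(\min_{A\in\ca}h_A(x)-\max_{A\notin\ca}h_A(x)\Big)^+dx. \label{eq:atoms}
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use two standard facts about the convex order on $\R$, which underlie its lattice structure
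\cite{kero1}. First, for distributions of mean zero, $\mu\preceq\rho$ if and only if
$h_\mu\le h_\rho$. Second, a convex function $u$ with $u(x)-|x|\to0$ as $|x|\to\infty$ has the form
$\int|y-x|\,\rho(dy)$, where $\rho$ is a distribution of mean zero. ($\rho$ is half the second
derivative of $u$.)

The expression $|y-x|-|x|+y\operatorname{sgn}x$ equals $2|y-x|$ if $x$ lies strictly between $0$
and $y$, and vanishes for all other $x\ne0$. So, by Tonelli's theorem,
\begin{equation}
\int_\R h_\rho(x)\,dx=\int q\,d\rho \label{eq:area}
\end{equation}
for any $\rho$ of mean zero. Apply the second fact to $u(x)=\max_j(|x|+2h_{A_j}(x))$. It gives a
distribution $\rho$ with $h_\rho=\max_jh_{A_j}$, and $\rho\in\mathcal P$ by (\ref{eq:area}). By the
first fact and (\ref{eq:area}), this $\rho$ attains the infimum in (\ref{eq:Vdef}). Part (i) now
follows from Theorem \ref{th:rate}.

Let $\lambda$ be the product of $\PR$ and planar Lebesgue measure, and let
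\[
\Lambda_A=\{(\omega,x,y):\ 0\le y<h_A(\omega,x)\}.
\]
Part (i) states that $R_\cup(A_1,\ldots,A_p)=\lambda(\bigcup_j\Lambda_{A_j})$. If $A_1\subset A_2$
then $m_{A_1}=\E(m_{A_2}\cond C,S_{A_1})$, and Jensen's inequality shows that $h_{A_1}\le h_{A_2}$
almost surely. Also $h_\emptyset=0$. So, for almost every point of $\Lambda_{[N]}$, the groups $A$
for which $\Lambda_A$ contains the point form an access structure. This structure is $\ca$
precisely when
\[
\max_{A\notin\ca}h_A(x)\le y<\min_{A\in\ca}h_A(x).
\]
The set of such points has measure (\ref{eq:atoms}). Up to a null set, $\bigcup_j\Lambda_{A_j}$ is
the disjoint union of these sets over the $\ca$ that contain some $A_j$. This proves
(\ref{eq:pid}).

For uniqueness, fix $\ca$, and let $A_1,\ldots,A_p$ be the groups not in $\ca$. Any solution of
(\ref{eq:pid}) satisfies
\[
R_{[N]}-R_\cup(A_1,\ldots,A_p)=\sum_{\mathcal B\subset\ca}\Pi(\mathcal B),
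\]
and this determines $\Pi(\ca)$ by induction on the size of $\ca$.
\end{proof}

Given the target's past, each group is thus represented by a planar region, the one under the
graph of $h_A$. Transfer entropy, union information and redundancy are the mean areas of these
regions, of their unions and of their intersections.

As an example, let $t=0$, $X_0=Y$ and $g=S_1+S_2$, where the sources are independent. Let $S_1$
take the values $\pm1$ with probability $1/2$ each. Let $S_2$ take the values $\pm2$ with
probability $1/8$ each, and otherwise be zero. Then
\[
h_{\{1\}}(x)=\tfrac12(1-|x|)^+\qquad\text{and}\qquad h_{\{2\}}(x)=\tfrac18(2-|x|)^+.
\]
Each source has transfer entropy rate $1/2$, and the graphs cross at $|x|=2/3$. The total rate, $1$,
consists of two unique parts of size $1/6$, a redundant part of size $1/3$ and a synergistic part of
size $1/3$. For Gaussian $\mu_A$ the graphs never cross, in agreement with Barrett's result that the
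weaker of two Gaussian sources has no unique information about a scalar target \cite{barr1}.

\begin{remark} \label{re:unique}
The use of (\ref{eq:union}) with $p>2$ is forced by the case $p=2$, in the following sense. Let $F$
be a function on the finite subsets of $\mathcal P$ that is monotone and submodular, as the measure
of a union always is. Suppose that $F(\{\mu,\nu\})=\cv(\mu,\nu)$ for all $\mu$ and $\nu$, and let
$h_\rho=\max\{h_\mu,h_\nu\}$. Then $F$ takes the same value on $\{\rho\}$, $\{\rho,\mu\}$,
$\{\rho,\nu\}$ and $\{\mu,\nu\}$, and hence on $\{\rho,\mu,\nu\}$. Submodularity allows us to
replace $\mu$ and $\nu$ by $\rho$ in any set without changing $F$. By induction, $F=\cv$.
\end{remark}

\subsection{Splitting by Private Noises} \label{se:noise}

For two sources, the chain-rule splittings of \cite{newt1} are recovered by adding atoms. The source
taken first receives its unique part and the redundant part, and the other receives its unique part
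and the synergistic part. We now show that the atoms inherit the connection with influence that
Newton found for private noises. Consider a network
\[
dX_i=b_i(X_0,\ldots,X_N)\,dt+\sigma_i(X_i)\,dW_i\qquad(0\le i\le N),
\]
in which there is an edge $i\to j$ if $b_j$ depends on $x_i$. We assume:
\begin{enumerate}
\item[(H3)] the coefficients are Lipschitz, $X_0$ and $W_0$ are scalar, $\sigma_0$ is bounded away
  from zero, the initial values are square-integrable, and the initial values and Brownian motions
  are all independent.
\end{enumerate}
Then (H1) and (H2) hold at every time, with $W=W_0$ and $g=b_0/\sigma_0$. Let
$S_i=(X_i(0),W_i(0,t))$. We say that $\ca$ {\em involves} $i$ if $i$ belongs to a minimal member of
$\ca$.

\begin{proposition} \label{pr:influence}
If (H3) holds, then all the atoms that involve $i$ vanish if and only if $m_{A\cup\{i\}}=m_A$ for
every group $A$. This is so whenever there is no directed path from $i$ to $0$.
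\end{proposition}

\begin{proof}
By Proposition \ref{pr:te} and (\ref{eq:pid}),
\[
\E q(m_{A\cup\{i\}}-m_A)=R_{A\cup\{i\}}-R_A=\sum_{\ca:\ A\cup\{i\}\in\ca,\ A\notin\ca}\Pi(\ca).
\]
An access structure occurs in this sum, for some $A$, if and only if it involves $i$. The first
statement follows since the atoms are non-negative. If there is no path from $i$ to $0$, then node
$0$ and its ancestors form a closed system that excludes $i$ and has a strong solution. So $S_i$ is
independent of $(g(t),C,S_A)$ whenever $i\notin A$, and $m_{A\cup\{i\}}=m_A$.
\end{proof}

\section{Targets with Multidimensional Noise} \label{se:vector}

We now allow any $k\ge1$. The rate unique to source $i$, relative to source $j$, is
\[
R_{i\setminus j}=R_\cup(\{i\},\{j\})-R_{\{j\}}.
\]
We abbreviate $\mu_{\{i\}}$ to $\mu_i$, and similarly for other quantities.

\subsection{Two Sources} \label{se:two}

We use the following result of Moreau \cite{more1}. For a finite convex function $\phi$ on $\R^k$,
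three conditions are equivalent: $q-\phi$ is convex; $\phi^*-q$ is convex; $\phi$ has a
$1$-Lipschitz gradient. Let $\Phi$ be the set of convex functions that satisfy these conditions, and
for which $\phi(0)=0$ and $\nabla\phi(0)=0$. Its members satisfy $0\le\phi\le q$ and
$\|\nabla\phi(x)\|\le\|x\|$. The {\em Zolotarev distance} \cite{zolo1} on $\mathcal P$ is
\[
\zeta_2(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu):\ \nabla u\text{ is $1$-Lipschitz}\Big\}.
\]
Up to affine terms, the functions $u$ here are those of the form $2\phi-q$ with $\phi\in\Phi$.

The next proposition is a form of a theorem of Bo{\l}botowski and Bouchitt\'e \cite{bobo1}. We
include a short proof.

\begin{proposition} \label{pr:dual}
For any $\mu,\nu\in\mathcal P$,
\begin{equation}
\cv(\mu,\nu)=\int q\,d\nu+\sup_{\phi\in\Phi}\int\phi\,d(\mu-\nu). \label{eq:dual}
\end{equation}
\end{proposition}

\begin{proof}
If $\mu,\nu\preceq\rho$ and $\phi\in\Phi$, then
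$\int q\,d\rho\ge\int\phi\,d\mu+\int(q-\phi)\,d\nu$. This proves one inequality. Both sides of
(\ref{eq:dual}) are continuous in the metric $w$, by Proposition \ref{pr:lip} and the bound on
$\nabla\phi$. So we may assume, for the other, that $\mu$ and $\nu$ have finite supports.

Let $x$ and $y$ range over these supports. Let $v$ be the infimum of the convex function
$\sum_{x,y}\pi_{xy}\,q(z_{xy}/\pi_{xy})$, over $\pi_{xy}>0$ and $z_{xy}\in\R^k$, subject to
\[
\sum_y(\pi_{xy},z_{xy})=\mu(x)\,(1,x),\qquad\sum_x(\pi_{xy},z_{xy})=\nu(y)\,(1,y).
\]
Each feasible point defines admissible variables, with $H=z_{xy}/\pi_{xy}$, and so
$\cv(\mu,\nu)\le v$. The point $\pi_{xy}=\mu(x)\nu(y)$, $z_{xy}=\pi_{xy}(x+y)$ is feasible. Since the
domain is open and the constraints are affine, Lagrange multipliers exist (Theorem 28.2 in
\cite{rock1}). Thus there are affine functions $a_x$ and $b_y$ such that
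\[
v=\sum_x\mu(x)a_x(x)+\sum_y\nu(y)b_y(y)
 +\inf_{\pi>0,\,z}\sum_{x,y}\pi_{xy}\,(q-a_x-b_y)(z_{xy}/\pi_{xy}).
\]
As $v$ is finite, $a_x+b_y\le q$ for all $x$ and $y$, and the infimum is zero. Let $a=\max_xa_x$ and
$b=\max_yb_y$. These are convex, $a+b\le q$, and $v\le\int a\,d\mu+\int b\,d\nu$.

Let $\phi=(q-b)^{**}$. Then $a\le\phi\le q-b$, and
\[
\phi^*(u)-q(u)=\sup_z\big(b(u+z)-q(z)\big)
\]
is convex. So $\phi$ differs from a member of $\Phi$ by an affine function, and
$v\le\int\phi\,d\mu+\int(q-\phi)\,d\nu$.
\end{proof}

Now regard $dY$ as the vector of returns on $k$ assets. An investor holds the proportions $u\in\R^k$
of her wealth in them, and pays a fee at the rate $f(C,u)$ per unit of wealth. A {\em fee} is any
measurable function $f$, with values in $[0,\infty)$, that is convex in $u$ and vanishes at $u=0$. It
may depend on the public history $C$, but not on the sources. By It\^o's rule, the best expected
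growth rate of log-wealth at time $t$, for an investor who knows $(C,S_A)$, is
\[
G_A(f)=\sup_u\E\big(u'g(t)-q(u)-f(C,u)\big),
\]
where $u$ ranges over the square-integrable functions of $(C,S_A)$. With no fee,
$G_A(0)-G_\emptyset(0)=R_A$. This is the familiar connection between information and growth
\cite{kell1,pekw1,pika1}. Unique information is obtained by varying the fee.

\begin{theorem} \label{th:two}
If (H1) and (H2) hold then, for any $k$,
\begin{align}
R_{1\setminus2}&=\half\big(\E\zeta_2(\mu_1,\mu_2)+R_1-R_2\big) \label{eq:zol}\\
 &=\sup_f\big(G_1(f)-G_2(f)\big), \label{eq:kelly}
\end{align}
where the supremum is over all fees. In particular,
$R_{1\setminus2}+R_{2\setminus1}=\E\zeta_2(\mu_1,\mu_2)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:rate} and Proposition \ref{pr:dual}, $R_{1\setminus2}=\E\chi$, where
\[
\chi=\sup_{\phi\in\Phi}\int\phi\,d(\mu_1-\mu_2).
\]
Since $\zeta_2(\mu_1,\mu_2)=2\chi-\int q\,d(\mu_1-\mu_2)$, this proves (\ref{eq:zol}).

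The set $\Phi$ is invariant under translation of the argument, up to affine terms, and $\ghat_1$ and
$\ghat_2$ have the same $C$-conditional mean. So
\begin{equation}
\chi=\sup_{\phi\in\Phi}\E\big(\phi(\ghat_1)-\phi(\ghat_2)\cond C\big), \label{eq:chi}
\end{equation}
where the expectations are taken with respect to regular conditional distributions. For a fee $f$,
let $\phi_C=(q+f(C,\cdot))^*$, which belongs to $\Phi$. Conditioning on $(C,S_A)$ replaces $g(t)$ by
$\ghat_A$ in the definition of $G_A(f)$. The pointwise maximiser $u=\nabla\phi_C(\ghat_A)$ is
square-integrable, and so $G_A(f)=\E\phi_C(\ghat_A)$. Hence $G_1(f)-G_2(f)\le\E\chi$.

Conversely, choose a sequence $(\phi_n)$ that is dense in $\Phi$ for locally uniform convergence. We
can take its members to be of the form $(1-s)\phi+sq$, with $\phi\in\Phi$ and $0<s<1$. Then
$f_n=\phi_n^*-q$ is finite, convex and non-negative, and vanishes at $0$. By dominated convergence,
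the supremum in (\ref{eq:chi}) can be restricted to this sequence. Let $n(C)$ be the first index that
comes within $\epsilon$ of it. The fee $f=f_{n(C)}$ satisfies $G_1(f)-G_2(f)\ge\E\chi-\epsilon$.
\end{proof}

\subsection{Gaussian Processes and Three Sources} \label{se:gauss}

Suppose that $g(t)$, $C$ and the sources are jointly Gaussian. Then $\mu_A=N(0,\Sigma_A)$, where
\[
\Sigma_A=\operatorname{cov}(g(t)\cond C)-\operatorname{cov}(g(t)\cond C,S_A)
\]
is non-random. For the two splittings of \cite{newt1}, these conditional covariances are supplied by
the Riccati equations of that paper. The following formulae are infinitesimal counterparts of the
static Gaussian results in \cite{kolc2,shgp1}. We write $D^+$ for the positive part of a symmetric
matrix $D$.

\begin{proposition} \label{pr:gauss}
If (H1) and (H2) hold then, in the jointly Gaussian case,
\begin{align*}
R_\cup(A_1,\ldots,A_p)&=\half\min\{\tr\Sigma:\ \Sigma\ge\Sigma_{A_j}\text{ for all }j\},\\
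R_{1\setminus2}&=\half\tr(\Sigma_1-\Sigma_2)^+.
\end{align*}
\end{proposition}

\begin{proof}
Any $\rho$ in (\ref{eq:Vdef}) has a covariance matrix $\Sigma$ with $\Sigma\ge\Sigma_{A_j}$ for all
$j$. Conversely, $N(0,\Sigma_{A_j})\preceq N(0,\Sigma)$ for any such $\Sigma$. This proves the first
formula. For the second, let $D=\Sigma_1-\Sigma_2$, and let $P$ be the orthogonal projection onto the
range of $D^+$. The matrix $\Sigma_2+D^+$ is feasible, and any feasible $\Sigma$ satisfies
\[
\tr(\Sigma-\Sigma_2)\ge\tr P(\Sigma-\Sigma_2)\ge\tr PD=\tr D^+. \qedhere
\]
\end{proof}

We finish by showing that the restriction to $k=1$ in Theorem \ref{th:scalar} cannot be removed,
however the union information of more than two groups is defined. As in the discrete example of
\cite{rboj1}, any two of the three sources determine the third.

\begin{theorem} \label{th:fail}
For every $k\ge2$ there is a Gaussian diffusion with three sources, satisfying (H1) and (H2) at all
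times, with the following property. At no time $t>0$ do the equations (\ref{eq:pid}) with $p\le2$
have a non-negative solution.
\end{theorem}

\begin{proof}
It suffices to take $k=2$, since independent Brownian coordinates can be added to the target. Let $g$
be a standard planar Brownian motion independent of $W$, and let $X_0=Y$. Let $v_1,v_2,v_3$ be unit
vectors at mutual angles $2\pi/3$, and let $X_i=v_i'g$ and $S_i=X_i(0,t)$. Since
$g=\frac23\sum_iv_iX_i$, the process $(X_0,X_1,X_2,X_3)$ is a Gaussian diffusion.

The Kalman-Bucy filter gives $\operatorname{cov}(g(t)\cond C)=eI_2$, where $\dot e=1-e^2$ and
$e(0)=0$; thus $e=\tanh t$. The components of $(g,Y)$ parallel and perpendicular to $v_i$ are
independent, and so $\Sigma_i=e\,v_iv_i'$. Also $\Sigma_{[3]}=eI_2$. For $i\ne j$, the matrix
$v_iv_i'-v_jv_j'$ has eigenvalues $\pm\sqrt3/2$. Proposition \ref{pr:gauss} now shows that
\[
R_{[3]}=e\qquad\text{and}\qquad
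R_{1\setminus2}+R_{2\setminus3}+R_{3\setminus1}=\frac{3\sqrt3}4\,e>e.
\]
According to (\ref{eq:pid}), $R_{i\setminus j}$ is the sum of $\Pi(\ca)$ over the $\ca$ that contain
$\{i\}$ but not $\{j\}$. No access structure contributes to more than one of the three unique rates
above, and $R_{[3]}$ is the sum of all the atoms. So some atom is negative.
\end{proof}

\end{document}
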